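# Optimal detection with penalized U-estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based U-estimates need neither a known link function nor a model for the covariates. We determine how strong an association must be before any method can detect it at this level of generality. Suppose the response is stochastically increasing in a linear combination of $s$ out of $d$ covariates, whose distribution is arbitrary. Under growth conditions that allow $s=d^{\theta}$ for any $\theta<1$, the detection boundary for Kendall's tau is $\{8vs\log(ed/s)/(3n)\}^{1/2}$, including the constant. Here $v=1/3$ for a continuous response, and $v=\pi(1-\pi)$ for a binary response with mean $\pi$. A penalized U-estimate attains this boundary without knowledge of the true sparsity. Below it, every test and every rule for choosing an anchor covariate fails in the worst case. Thus the gain that testing has over estimation in linear models with $s>\sqrt d$ disappears. Without sparsity, the boundary is $\sqrt{d/n}$ up to a logarithmic factor, and a polynomial-time test nearly attains it.

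**Keywords:** U-estimate; penalization; detection boundary; rank correlation; variable selection

## 1. Introduction

Many regression models say only that a response $Y$ tends to increase with an index $\beta^TZ$, where $Z\in\mathbb R^d$. From $n$ iid observations, $\beta$ can then be estimated by maximizing the U-statistic
$$H_n(\beta)=\frac1{n(n-1)}\sum_{i\ne j}\operatorname{sgn}(Y_i-Y_j)\operatorname{sgn}(\beta^TZ_i-\beta^TZ_j).\tag{1}$$
Song and Ma [1] call such a maximizer a U-estimate. Three settings will be kept in view.

**Example 1.** Let $Y=\Phi(\beta^TZ,\varepsilon)$, where $\varepsilon$ is independent of $Z$ and the unknown $\Phi$ is nondecreasing in its first argument. Maximizing (1) gives the maximum rank correlation estimate [2, 3].

**Example 2.** Let $Y\in\{0,1\}$ and $\Pr(Y=1\mid Z)=G(\beta^TZ)$, with $G$ unknown and nondecreasing. Maximizing (1) is the same as maximizing the empirical area under the ROC curve (AUC).

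**Example 3.** Let an event time have logarithm $\beta^TZ+\varepsilon$, and let $Y$ indicate survival past an inspection time. Suppose the error and the inspection time are jointly independent of $Z$. These current status data follow Example 2.

Variable selection in such models presupposes that some covariate is associated with the response. The method of [1] also needs one such covariate, the anchor, to be named in advance. Song and Ma point out that no generally applicable test of $\beta=0$ had been developed, and they ask whether U-estimates call for new penalties. Behind both remarks lies a basic question. When the link and the covariate distribution are both unrestricted, how weak an association can be found, and are U-estimates the best way to find it?

Estimation in growing dimension has since been studied in [5, 6], and uniform bounds for ranking criteria are given in [7]. Optimal testing is understood under stronger assumptions. For linear regression with Gaussian or weakly correlated covariates, the detection boundary was found in [8, 9]. When $n\ge d$, its order is $\min\{s\log d,\sqrt d\}^{1/2}n^{-1/2}$, apart from logarithms near $s=\sqrt d$. Testing is therefore much easier than estimation when $s\gg\sqrt d$. Binary regression with a known link is treated in [10]. Lin, Zhao and Liu [11] show that, with Gaussian covariates and additive noise, an unknown link leaves the order of the boundary unchanged. Nor does an arbitrary design alone remove the gain: in the normal linear model, the $F$ test detects signals of order $d^{1/4}n^{-1/2}$ whenever $n\ge 2d$. The nearest distribution-free lower bound known to us [12] concerns a different hypothesis, namely that a noiseless labelling is a halfspace.

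We show that relaxing both assumptions changes the answer. The boundary becomes the threshold given by a Bonferroni correction over all $\binom ds$ submodels, with the same constant, and a penalized U-estimate attains it. When $s=d^{0.9}$, for instance, the sample size needed for a given correlation grows like $d^{0.9}\log d$ instead of $\sqrt d$.

The main step is a covariate distribution on which a linear index can encode any increasing lattice path. We combine it with three existing ideas:

- The unpredictable paths of [13, 14], which were used for detection lower bounds in [15].
- The min-wise hashing identity of [16].
- The truncated second moment method. The function $2\rho/(1+\rho)$ of the overlap $\rho$ that governs our calculation also appears in [17].

Section 2 states the testing problem, and Section 3 defines the penalized estimate. Section 4 gives the boundary, and Section 5 gives a polynomial-time test. Section 6 discusses what remains open. All proofs are in the appendices.

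## 2. The testing problem

We assume that
$$Y\mid Z\sim F_{\beta^TZ},\quad\text{where the unknown family }\{F_w\}\text{ is stochastically nondecreasing in }w.\tag{2}$$
This is the model of Example 1, and for binary $Y$ it is Example 2. Write $W=\beta^TZ$, and let primes denote independent copies. Put
$$\kappa(w,w')=\iint\operatorname{sgn}(y-y')\,dF_w(y)\,dF_{w'}(y').$$
The function $\kappa$ is antisymmetric and nondecreasing in $w$. We measure association by Kendall's tau,
$$\tau=EH_n(\beta)=E|\kappa(W,W')|.$$
Since $\kappa(W,W')=E\{\operatorname{sgn}(Y-Y')\mid Z,Z'\}$, this quantity is well defined even when $\beta$ is not identified.

Let $F$ be the marginal law of $Y$, and set
$$\psi(y)=\Pr(Y<y)-\Pr(Y>y),\qquad v=E\psi(Y)^2.$$
Then $E\psi(Y)=0$. For continuous $F$, $v=1/3$. For binary $Y$ with mean $\pi$, $v=\pi(1-\pi)$ and $\tau=4v(\mathrm{AUC}-1/2)$.

Let $\mathcal P_0$ contain all laws under which $Y\sim F$ is independent of $Z$. Let $\mathcal P_1(s,\epsilon)$ contain all laws satisfying (2) with $Y\sim F$, $\|\beta\|_0\le s$ and $\tau\ge\epsilon$. Neither class restricts the law of $Z$. The minimax risk over tests $\phi$ is
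$$\mathcal R(s,\epsilon)=\inf_\phi\Big\{\sup_{\mathcal P_0}E\phi+\sup_{\mathcal P_1(s,\epsilon)}E(1-\phi)\Big\}.$$
Throughout, $c$ and $C$ are positive absolute constants, and $[m]=\{1,\dots,m\}$.

## 3. Penalized variable selection

For $1\le k\le d$, define
$$\Lambda_k=k\log(ed/k),\qquad \tau_k=\sqrt{\frac{8v\Lambda_k}{3n}},$$
and put $\Lambda_0=0$. Let $y_i=n^{-1}\sum_j\operatorname{sgn}(Y_i-Y_j)$ be the centered ranks, and let $\hat v=n^{-1}\sum_iy_i^2$. Given a maximal model size $s$ and a small $\delta>0$, set
$$\hat\beta=\operatorname*{argmax}_{\|\beta\|_0\le s}\Big\{H_n(\beta)-(1+\delta)\sqrt{\frac{8\hat v\Lambda_{\|\beta\|_0}}{3n}}\Big\},\tag{3}$$
with ties resolved in favor of zero. We reject independence when $\hat\beta\ne0$.

Square-root complexity penalties are classical, and the issue here is their optimality. Unlike the LASSO and bridge penalties, the penalty in (3) is unaffected by rescaling $\beta$ or any covariate. It needs no anchor.

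## 4. Asymptotic properties

Let $d$ and $s$ depend on $n$. The conditions are:

- **A1** $F$ is fixed and nondegenerate.
- **A2** $d\to\infty$ and $\log(d/s)/\log\log d\to\infty$.
- **A3** $\Lambda_s=o(n)$ and $s\log^2n=O(n)$.

Condition A2 covers $s\le d^\theta$ for every $\theta<1$, and A3 allows $d$ to be far larger than $n$. If A2 and A3 hold for $s$, they hold for every smaller sparsity.

**Theorem 4.1 (Exact boundary).** *Assume A1–A3, and fix $\delta\in(0,1)$.*

*(a) For the estimate (3), $\Pr(\hat\beta\neq0)\to0$ uniformly over $\mathcal P_0$. Moreover, $\Pr(\hat\beta\ne0)\to1$ uniformly over $\bigcup_{k\le s}\mathcal P_1(k,(1+2\delta)\tau_k)$.*

*(b) $\mathcal R(s,(1-\delta)\tau_s)\to1$. This remains true when both classes are restricted to one known law of $Z$ with mean zero and identity covariance.*

*(c) For any rule that selects one covariate from the data, there are laws in $\mathcal P_1(s,(1-\delta)\tau_s)$ under which, with probability tending to one, it selects a covariate that has coefficient zero and is independent of $Y$.*

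Thus (3) is asymptotically minimax at all sparsities up to $s$ at once. In Example 2, the boundary reads
$$\mathrm{AUC}=\frac12+\sqrt{\frac{s\log(ed/s)}{6\pi(1-\pi)n}}.$$
The lower bound carries over to Example 3 by taking a constant inspection time.

The next result has no growth conditions.

**Theorem 4.2 (All sparsities).** *Let $n\ge2$, $d\ge3$, $1\le s\le d$ and $v>0$.*

*(a) For every law of $(Y,Z)$ and every $u>0$, with probability at least $1-e^{-u}$,*
$$\sup_{\|b\|_0\le s}|H_n(b)-EH_n(b)|\le C\sqrt{(\Lambda_s+u)/n}.\tag{4}$$
*Consequently, $\mathcal R(s,\epsilon)\le1/4$ if $\epsilon\ge C\sqrt{\Lambda_s/n}$.*

*(b) $\mathcal R(s,\epsilon)\ge3/4$ if*
$$\epsilon^2\le cv\min\Big\{v,\ \frac sn\log\Big(1+\frac{\sqrt{d/s}}{\log(es)}\Big)\Big\}.$$

For fixed $F$ and $\Lambda_s\le n$, the two bounds have the same order when $d\ge s\log^3(es)$. When $s=d$, they place the boundary between constant multiples of $\sqrt{d/(n\log d)}$ and $\sqrt{d/n}$.

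Part (a) is of a standard type [7]. It shows that the best $s$-sparse index can be estimated with a loss of order $\sqrt{\Lambda_s/n}$ in rank correlation. Part (b) shows that merely detecting an association is essentially as hard.

The proof of (4) also applies when $\operatorname{sgn}(Y_i-Y_j)$ is replaced by any kernel bounded by one. For right censored data, one can take the antisymmetrized partial rank kernel of [4]. It has conditional mean zero given the covariates when the event time is continuous and independent of the covariates and censoring time. The test based on (4) is therefore valid under covariate-dependent censoring.

For comparison, we record that moment conditions restore the familiar rate for every link.

**Proposition 4.3 (Regular covariates).** *Restrict both classes to laws with $EZ=0$, $\operatorname{Cov}(Z)=I_d$ and $E(b^TZ)^4\le M$ for all unit vectors $b$. Then the minimax risk is at most $1/4$ when $\epsilon\ge C\sqrt M\,d^{1/4}n^{-1/2}$.*

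## 5. Computational algorithms

Computing (3) is a combinatorial problem. When sparsity is not used, a nearly optimal test can be built from least squares fits.

### 5.1. Weights with small leverage

For a probability vector $\nu$ on $[n]$, let $\Pi_\nu$ be the orthogonal projection of $\mathbb R^n$ onto
$$\big\{(\nu_i(b_0+b^TZ_i))_{i\le n}:\ b_0\in\mathbb R,\ b\in\mathbb R^d\big\}.$$
For every nonempty $S\subset[n]$, one can compute a $\nu$ supported in $S$ such that
$$\max_i(\Pi_\nu)_{ii}\le2(d+1)/|S|.\tag{5}$$

To do so, we use the algorithmic form of Forster's transform [18] due to Diakonikolas, Tzamos and Kane [19], who apply it to learning halfspaces. Given $N$ nonzero vectors $x_i\in\mathbb R^k$, their randomized polynomial-time algorithm returns, with high probability, one of the following:

- an invertible $A$ such that the unit vectors $z_i=Ax_i/\|Ax_i\|$ satisfy $\sum_iz_iz_i^T\succeq\{N/(2k)\}I_k$;
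- a proper subspace of dimension $k'$ containing more than $Nk'/k$ of the vectors.

Either output can be checked, so the algorithm can be repeated until it succeeds.

Apply it to $x_i=(1,Z_i^T)^T$, $i\in S$. In the second case, keep only the vectors in the subspace and repeat there. The ratio $k/N$ never increases, and the first case occurs within $d+1$ rounds. Take $\nu_i\propto1/\|Ax_i\|$ on the retained indices. Then $(\Pi_\nu)_{ii}=z_i^T(\sum_jz_jz_j^T)^{-1}z_i\le2k/N$ on those indices, which gives (5).

### 5.2. The test

1. Set $w_i=1$ for all $i$, and put $z_n=\{8\log(2n^3)\}^{1/2}$.
2. Compute $\nu$ satisfying (5) for $S=\{i:w_i>0\}$, and store it.
3. Replace $w$ by $w-\alpha\nu$, where $\alpha=\min\{w_i/\nu_i:\nu_i>0\}$.
4. Return to step 2 unless $w=0$.
5. Reject if $|(\Pi_\nu y)_i|>z_n(\Pi_\nu)_{ii}^{1/2}$ for some stored $\nu$ and some $i$, where $y$ is the vector of centered ranks.

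Each pass removes at least one index from $S$, so there are at most $n$ passes. The expected number of arithmetic operations is polynomial in $n$ and $d$.

**Theorem 5.1 (A computable test).** *For $n\ge2$ and any laws of $Y$ and $Z$, this test has level at most $1/n$ under independence. Under (2), its power is at least $1-2/n$ whenever $\tau\ge C\sqrt{d\log n/n}$.*

By Theorem 4.2(b), this is optimal up to logarithmic factors.

## 6. Discussion

In linear models with many active covariates, maximizing the fit over submodels is a poor way to test for association. In the general model that motivates U-estimates, it is optimal to first order. The same threshold limits every method for choosing an anchor, including marginal screening.

The lower bounds are worst-case statements. The least favorable covariates have very heavy tails, and Proposition 4.3 shows that some failure of moment conditions is necessary. The bounds concern model (2), and we do not claim them for narrower submodels such as the transformation model with a continuous response.

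Two questions remain. When $s$ is close to $d$, the bounds in Theorem 4.2 differ by a factor of order at most $\sqrt{\log d}$. We also do not know whether the sparse boundary can be approached in polynomial time.

## References

1. Song X, Ma S. Penalized variable selection with U-estimates. *J Nonparametr Stat.* 2010;22:499–515.
2. Han AK. Non-parametric analysis of a generalized regression model. *J Econometrics.* 1987;35:303–316.
3. Sherman RP. The limiting distribution of the maximum rank correlation estimator. *Econometrica.* 1993;61:123–137.
4. Khan S, Tamer E. Partial rank estimation of duration models with general forms of censoring. *J Econometrics.* 2007;136:251–280.
5. Han F, Ji H, Ji Z, Wang H. A provable smoothing approach for high dimensional generalized regression with applications in genomics. arXiv:1509.07158.
6. Fan Y, Han F, Li W, Zhou XH. On rank estimators in increasing dimensions. *J Econometrics.* 2020;214:379–412.
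7. Clémençon S, Lugosi G, Vayatis N. Ranking and empirical minimization of U-statistics. *Ann Statist.* 2008;36:844–874.
8. Ingster YI, Tsybakov AB, Verzelen N. Detection boundary in sparse regression. *Electron J Stat.* 2010;4:1476–1526.
9. Arias-Castro E, Candès EJ, Plan Y. Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann Statist.* 2011;39:2533–2556.
10. Mukherjee R, Pillai NS, Lin X. Hypothesis testing for high-dimensional sparse binary regression. *Ann Statist.* 2015;43:352–381.
11. Lin Q, Zhao Z, Liu JS. Global testing under the sparse alternatives for single index models. arXiv:1805.01820.
12. Blais E, Ferreira Pinto R Jr, Harms N. VC dimension and distribution-free sample-based testing. *Proc STOC*; 2021.
13. Benjamini I, Pemantle R, Peres Y. Unpredictable paths and percolation. *Ann Probab.* 1998;26:1198–1211.
14. Häggström O, Mossel E. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann Probab.* 1998;26:1212–1231.
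15. Arias-Castro E, Candès EJ, Helgason H, Zeitouni O. Searching for a trail of evidence in a maze. *Ann Statist.* 2008;36:1726–1757.
16. Broder AZ. On the resemblance and containment of documents. *Proc Compression and Complexity of Sequences*; 1997.
17. Niles-Weed J, Zadik I. The all-or-nothing phenomenon in sparse tensor PCA. *Proc NeurIPS*; 2020.
18. Forster J. A linear lower bound on the unbounded error probabilistic communication complexity. *J Comput Syst Sci.* 2002;65:612–625.
19. Diakonikolas I, Tzamos C, Kane DM. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *Proc STOC*; 2023.
20. Klein T, Rio E. Concentration around the mean for maxima of empirical processes. *Ann Probab.* 2005;33:1060–1077.
21. Giné E, Latała R, Zinn J. Exponential and moment inequalities for U-statistics. In: *High Dimensional Probability II.* Birkhäuser; 2000:13–38.
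22. Cohen MB, Peng R. $\ell_p$ row sampling by Lewis weights. *Proc STOC*; 2015.

## Appendix A. A family of alternatives

We first give a finite version of the random path of [14].

**Lemma A.1.** *Let $m\ge1$ and $J=\lceil\log_2(2m)\rceil$. There is a random strictly increasing map $j:[m]\to[3m]$ with the following property. If $j'$ is an independent copy and $I=\#\{t:j(t)=j'(t)\}$, then*
$$E(1+\chi)^I\le1+2\chi\qquad\text{for }0\le\chi\le1/(8J^2).$$

*Proof.* Let $\zeta$ and all $\zeta_{h,b}$ be independent and uniform on $(0,1)$. Put
$$j(t)=\Big\lceil m\zeta+\sum_{u=1}^t\Big(1+\frac1J\sum_{h=0}^{J-1}\zeta_{h,\lceil u/2^h\rceil}\Big)\Big\rceil.$$
This map is strictly increasing with values in $[3m]$. Because of $\zeta$, each value of $j(t)$ has probability at most $1/m$.

For $1\le t'<t\le m$, the interval $(t',t]$ contains a block $\{(b-1)2^h+1,\dots,b2^h\}$ with $2^h>(t-t')/4$ and $h<J$. The variable $\zeta_{h,b}$ does not affect $j(1),\dots,j(t')$, and it enters the expression for $j(t)$ with coefficient $2^h/J$. Given all other variables, each value of $j(t)$ therefore has probability at most $4J/(t-t')$. By induction, for $t_1<\dots<t_k$,
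$$\Pr\{j(t_l)=j'(t_l)\text{ for all }l\}\le\frac1m\prod_{l=2}^k\frac{4J}{t_l-t_{l-1}}.$$
Expand $(1+\chi)^I=\sum_{S\subset[m]}\chi^{|S|}1\{j=j'\text{ on }S\}$. Since $\sum_{u\le m}1/u\le J$, its mean is at most $1+\chi\sum_{k\ge0}(4J^2\chi)^k\le1+2\chi$. ∎

**The covariates.** Fix positive integers $m,L,R$ with $3mLR\le d$, and fix $a\in(0,1]$. Put $N=6n$ and $B=100^{LR+1}$. Take the following independent variables:

- $U$, uniform on $(0,1)$;
- uniform signs $\sigma_{jlr}$, for $(j,l,r)\in[3m]\times[L]\times[R]$;
- uniformly random bijections $\lambda_j:[L]\times[R]\to[LR]$, for $j\in[3m]$.

With $T=\lceil mU^3\rceil$ and $V=\lfloor NU\rfloor$, define
$$Z_{jlr}=\sigma_{jlr}\,10^{\lambda_j(l,r)}B^{jT+V}.$$
Fill any remaining coordinates with independent signs. The coordinates are centered and uncorrelated. Standardizing them only rescales the coefficients below. We let the statistician observe all the underlying variables, which can only make testing easier.

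**The responses.** A configuration $\omega$ consists of a strictly increasing $j:[m]\to[3m]$, labels $r(t,l)\in[R]$, and signs $e_t$. Define
$$g_\omega=e_T\,\sigma_{j(T),l^*,r(T,l^*)},\qquad l^*=\operatorname*{argmax}_{l\le L}\lambda_{j(T)}(l,r(T,l)).$$
Under $P_0$, the response $Y\sim F$ is independent of everything else. Let $P_\omega$ have density
$$1+\xi g_\omega,\qquad \xi=a\psi(Y)V/N,$$
with respect to $P_0$. The marginal laws of $Y$ and $Z$ are unchanged. Since $E(U^2;T=t)=1/(3m)$,
$$|\xi|\le a,\qquad nE_0(\xi^2;T=t)\le\mu:=\frac{nva^2}{3m}.\tag{6}$$

**Lemma A.2.** *Each $P_\omega$ satisfies (2) with $\|\beta\|_0=mL$ and $\tau\ge av(2/3-2/N)$.*

*Proof.* Put $b_1=0$ and $b_t=b_{t-1}+(t-\frac12)\{j(t)-j(t-1)\}$. Let $\beta$ equal $e_tB^{-b_t}$ at each coordinate $(j(t),l,r(t,l))$, and zero elsewhere. On $\{T=t\}$,
$$W=\sum_{u=1}^me_uS_uB^{V+A_t(u)},$$
where
$$A_t(u)=tj(u)-b_u,\qquad S_u=\sum_{l}\sigma_{j(u),l,r(u,l)}10^{\lambda_{j(u)}(l,r(u,l))}.$$
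The powers of ten in $S_u$ are distinct. Hence $S_u$ has the sign of its largest term, and $8<|S_u|<\sqrt B/9$. Next,
$$A_t(u)-A_t(u-1)=(t-u+\tfrac12)\{j(u)-j(u-1)\},$$
so $A_t(u)\le A_t(t)-|u-t|/2$. The terms with $u\ne t$ therefore total less than $B^{V+A_t(t)}$ in absolute value. It follows that
$$\operatorname{sgn}W=g_\omega,\qquad B^{V+A_T(T)}<|W|<B^{V+A_T(T)+1}.$$

We also have $A_t(t)-A_{t-1}(t-1)=\{j(t)+j(t-1)\}/2>0$, and both $T$ and $V$ are nondecreasing in $U$. So a larger value of $V$ forces a larger value of $|W|$. Consequently $ag_\omega V/N=f(W)$ for a nondecreasing function $f$ on the finite support of $W$. Extend $f$ to a continuous nondecreasing map from $\mathbb R$ to $[-1,1]$.

The conditional law of $Y$ is $dF_w=\{1+f(w)\psi\}\,dF$ at $w=W$. It is stochastically nondecreasing because $\psi$ is nondecreasing with mean zero. Direct integration gives $\kappa(w,w')=v\{f(w)-f(w')\}$, so $\tau=vE|f(W)-f(W')|$. Finally, $f(W)$ is within $a/N$ of $ag_\omega U$. This variable is uniform on $(-a,a)$, so its mean absolute difference is $2a/3$. ∎

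**Overlaps.** Under $P_0$, condition on $(U,Y)$ with $T=t$. Then $g_\omega$ and $g_{\omega'}$ are uniform signs. Let $k_t=\#\{l:r(t,l)=r'(t,l)\}$ if $j(t)=j'(t)$, and let $k_t=0$ otherwise. The correlation of the two signs is
$$\rho_t=e_te_t'\,\frac{k_t}{2L-k_t}.\tag{7}$$
Indeed, when $j(t)=j'(t)$, the two configurations use the same $\sigma$ exactly when the highest ranked of their $2L-k_t$ coordinates is a shared one. This is the identity of [16].

For a sample of size $n$, the likelihood ratio factors as
$$\ell_\omega=\prod_{t=1}^m\ell_{\omega t},\qquad\ell_{\omega t}=\prod_{i:T_i=t}(1+\xi_ig_{\omega i}).$$
If $\bar\ell$ is its average under a prior on $\omega$, the sum of the two maximal error probabilities of any test is at least $1-E_0|\bar\ell-1|/2$.

## Appendix B. Proof of Theorem 4.1

**Part (a).** We use three known inequalities.

1. *The VC bound.* For fixed points $z_i\in\mathbb R^k$, numbers $|a_i|\le1$ and independent uniform signs $\sigma_i$, we have $E\sup_A|\sum_{i\le n}\sigma_ia_i1_A(z_i)|\le C\sqrt{kn}$, where $A$ ranges over halfspaces.
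2. *Klein and Rio* [20, Theorem 1.1]. Let $G$ be the supremum of countably many sums $\sum_if_i(Y_i)$, where the $Y_i$ are independent, $Ef_i(Y_i)=0$ and $|f_i|\le1$. If each sum has variance at most $V_0$, then $\Pr(G\ge EG+x)\le\exp\{-x^2/(2V_0+4EG+3x)\}$.
3. *Giné, Latała and Zinn* [21, Theorem 3.3, with decoupling]. If the kernels $h_{ij}(Y_i,Y_j)$ are bounded by 3 and centered given either argument, then $\Pr(|\sum_{i\ne j}h_{ij}|>Cnu)\le Ce^{-u}$ for $1\le u\le n$.

Work under $\mathcal P_0$ and condition on the covariates. All $o(\cdot)$ terms below are uniform in the covariates and in $k\le s$. Put
$$x_i(b)=\frac1{n-1}\sum_j\operatorname{sgn}(b^TZ_i-b^TZ_j).$$
Then
$$H_n(b)=\frac2n\sum_i\psi(Y_i)x_i(b)+D_n(b),$$
where $D_n$ is (1) with $\operatorname{sgn}(Y_i-Y_j)$ replaced by $\operatorname{sgn}(Y_i-Y_j)-\psi(Y_i)+\psi(Y_j)$.

For a support $S$ of size $k$, let $G_S$ be the supremum of $\sum_i\psi(Y_i)x_i(b)$ over $b$ supported in $S$. The vector $x(b)$ is $n/(n-1)$ times an average of differences of halfspace indicators. Symmetrization and inequality 1 give $EG_S\le C\sqrt{kn}$, which is $o(\sqrt{n\Lambda_k})$ by A2. Also,
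$$\sum_ix_i(b)^2\le\frac{n(n+1)}{3(n-1)}.$$
Equality holds without ties, and ties replace scores by their averages.

Apply inequality 2 with $x=(1+\delta/2)n\tau_k/2$, which is $o(n)$ by A3. The exponent is $-(1+\delta/2)^2\Lambda_k\{1+o(1)\}$. There are at most $e^{\Lambda_k}$ supports of size $k$. Hence, outside an event of probability at most
$$\sum_{k\le s}e^{-\delta\Lambda_k/2}\le\sum_{k\ge1}(ed/s)^{-\delta k/2}\to0,$$
we have $2G_S/n\le\{1+\delta/2+o(1)\}\tau_{|S|}$ whenever $1\le|S|\le s$.

On a support of size $k$, the array of signs $\operatorname{sgn}(b^TZ_i-b^TZ_j)$ takes at most $n^{2k}$ values, by the usual count of faces of a hyperplane arrangement. Apply inequality 3 with $u=2\Lambda_k+2k\log n$ and take a union bound. With probability tending to one, for all $k\le s$,
$$\sup_{\|b\|_0=k}|D_n(b)|\le C(\Lambda_k+k\log n)/n=o(\tau_k).$$
The last step uses A2 and A3. Since $\hat v\to v$ in probability, every nonzero $b$ has a negative penalized criterion with probability tending to one.

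Under $\mathcal P_1(k,(1+2\delta)\tau_k)$, the statistic $H_n(\beta)$ has mean at least $(1+2\delta)\tau_k$ and variance at most $2/n$. Since $\sqrt n\,\tau_k\ge\sqrt n\,\tau_1\to\infty$, the penalized criterion at $\beta$ is positive with probability tending to one.

**Part (b).** Choose $\eta\in(0,1/2)$ with $1-2\eta>(1-\delta)^2$. If $s\le\log^2d$, take $L=s$ and $m=1$. Otherwise take $L=\lceil\log d\rceil$ and $m=\lfloor s/L\rfloor$. Let $R=\lfloor d/(3s)\rfloor$. Then $mL\le s$, $mL\sim s$ and $\log m\le L\le\log^2d$. By A2, $R$ eventually exceeds every fixed power of $\log d$.

Define $a$ by
$$\mu=2(1-2\eta)L\log R.$$
Then $a\to0$ by A3. Lemma A.2 gives $\tau\ge\{1-o(1)\}\sqrt{1-2\eta}\,\tau_s$, so $P_\omega\in\mathcal P_1(s,(1-\delta)\tau_s)$ for large $n$.

For the prior, draw $j$ from Lemma A.1, draw the labels $r(t,l)$ independently and uniformly, and set every $e_t=1$. Put $K=R^{(1-\eta)L}$ and
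$$\tilde\ell_\omega=\ell_\omega1\{\max_t\ell_{\omega t}\le K\}.$$
Let $\tilde\ell$ be the prior average of $\tilde\ell_\omega$. Since $\tilde\ell\le\bar\ell$ and $E_0\bar\ell=1$, it suffices to prove that $E_0\tilde\ell\to1$ and $E_0\tilde\ell^{\,2}\le1+o(1)$.

For $1\le p\le2$ and $|x|\le1/2$,
$$\frac{(1+x)^p+(1-x)^p}2\le1+\frac{p(p-1)}2x^2+(2-p)x^4.\tag{8}$$
This follows from the binomial series, because $0\le\binom p{2k}\le(2-p)/6$ for $k\ge2$.

*First moment.* The variable $\ell_\omega\ell_{\omega t}^\eta$ is a product over independent observations. By Markov's inequality, (6), and (8) with $p=1+\eta$,
$$P_\omega(\ell_{\omega t}>K)\le K^{-\eta}E_0(\ell_\omega\ell_{\omega t}^\eta)\le K^{-\eta}\exp\Big[\mu\Big\{\frac{\eta(1+\eta)}2+a^2\Big\}\Big]=R^{-L\{2\eta^3-o(1)\}}.$$
Since $m\le e^L$ and $R\to\infty$, a union bound over $t$ gives $E_0\tilde\ell\to1$.

*Second moment.* Fix $\omega$ and $\omega'$, and put
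$$\gamma_t=\frac1{1+\rho_t}=1-\frac{k_t}{2L}.$$
The truncation gives
$$\tilde\ell_\omega\tilde\ell_{\omega'}\le\prod_tK^{k_t/L}(\ell_{\omega t}\ell_{\omega't})^{\gamma_t}.$$
Apart from the powers of $K$, the right side is again a product over observations. Given $(U,Y)$ with $T=t$, the factor for one observation has mean
$$\frac{1+\rho_t}2\cdot\frac{(1+\xi)^{2\gamma_t}+(1-\xi)^{2\gamma_t}}2+\frac{1-\rho_t}2(1-\xi^2)^{\gamma_t}.$$
Apply (8) and $(1-\xi^2)^{\gamma_t}\le1-\gamma_t\xi^2$. The quadratic terms cancel, since $(1+\rho_t)(2\gamma_t-1)=1-\rho_t$. The mean is therefore at most $1+(k_t/L)\xi^4$. By (6), for large $n$,
$$E_0(\tilde\ell_\omega\tilde\ell_{\omega'})\le\prod_t(Ke^{a^2\mu})^{k_t/L}\le R^{(1-\eta/2)\sum_tk_t}.$$

Given the two paths, the $k_t$ are independent Binomial$(L,1/R)$ variables at the $I$ coincidences, and they vanish elsewhere. Thus
$$E_0\tilde\ell^{\,2}\le E(1+\chi)^I,\qquad\chi=(1+R^{-\eta/2})^L-1.$$
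Both $L$ and $J$ are at most powers of $\log d$, so $J^2\chi\to0$. Lemma A.1 gives $E_0\tilde\ell^{\,2}\le1+o(1)$. Hence $E_0|\bar\ell-1|\to0$.

**Part (c).** Take $Q=\lceil\log d\rceil$ independent blocks of covariates, each constructed as in part (b) in dimension $\lfloor d/Q\rfloor$. By A2, this changes $\tau_s$ only by a factor $1+o(1)$, which the choice of $\eta$ absorbs. Let $\bar P_q$ be the mixture law of the sample when $Y$ is generated from block $q$.

By part (b), all the $\bar P_q$ are within $o(1)$ in total variation of one null law. So any selection rule satisfies
$$\frac1Q\sum_{q=1}^Q\bar P_q(\text{the selected covariate lies in block }q)\le\frac1Q+o(1).$$
The same bound holds for some $q$ and some configuration. Covariates outside that block have coefficient zero and are independent of $Y$. ∎

## Appendix C. Proof of Theorem 4.2

**Part (a).** Fix a support of size $s$. Hoeffding's representation writes $H_n$ as an average of sample means, each over $\lfloor n/2\rfloor$ independent pairs. By Jensen's inequality, symmetrization and the VC bound, the supremum of $|H_n-EH_n|$ on this support has mean at most $C\sqrt{s/n}$.

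Changing one observation changes this supremum by at most $4/n$. The bounded differences inequality and a union bound over at most $e^{\Lambda_s}$ supports give (4). Under independence, $EH_n\equiv0$. The risk bound follows by rejecting when $\max_{\|b\|_0\le s}H_n(b)$ exceeds the right side of (4) with $u=\log8$.

**Part (b).** In Appendix A, take $L=1$, $m=\min(s,\lfloor d/3\rfloor)$ and $R=\lfloor d/(3m)\rfloor$. Then $s/5\le m\le s$ and $R\ge d/(6s)$. Set
$$a^2=\min\Big\{1,\ \frac{3m}{nv}\log\Big(1+\frac{\sqrt R}{2J}\Big)\Big\}.$$
Draw the path from Lemma A.1, and draw both the labels and the signs independently and uniformly.

With $\mu_t=nE_0(\xi^2;T=t)\le\mu$, we have
$$E_0(\ell_\omega\ell_{\omega'})=\Big(1+\frac1n\sum_t\mu_t\rho_t\Big)^n\le\exp\Big(\sum_t\mu_t\rho_t\Big).$$
Averaging over signs and labels, using (7), gives $E_0\bar\ell^{\,2}\le E(1+\chi)^I$ with $\chi=(\cosh\mu-1)/R$. Since $\cosh\{\log(1+x)\}-1\le x^2/2$ for $x\ge0$, we have $\chi\le1/(8J^2)$.

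Lemma A.1 now gives $E_0(\bar\ell-1)^2\le1/4$, so the risk is at least $3/4$. By Lemma A.2, each alternative has $\tau\ge av/3$. Substituting the value of $a$ proves the claim. ∎

## Appendix D. Proofs of Proposition 4.3 and Theorem 5.1

**Lemma D.1.** *Let $W$ have any distribution.*

*(i) If $q(w)=E\kappa(w,W')$, then $E|\kappa(W,W')|\le4E|q(W)|$.*

*(ii) If $W$ is integrable with median $w_0$, and $q$ is any bounded nondecreasing function, then*
$$\operatorname{Cov}\{q(W),W\}\ge\tfrac12E|q(W)-Eq(W)|\;E|W-w_0|.$$

*Proof.* Represent $W$ by its quantile function, and regard $\kappa$ and $q$ as functions of quantile levels.

(i) Monotonicity and antisymmetry give $\kappa(u,u')^+\le\kappa((1+u)/2,u'/2)$. Antisymmetry also gives $Eq=0$ and $\iint_{[1/2,1]^2}\kappa=0$. Hence
$$E|\kappa|=2E\kappa^+\le8\int_{1/2}^1\!\int_0^{1/2}\kappa(u,u')\,du'\,du=8\int_{1/2}^1q(u)\,du\le4E|q|.$$

(ii) The function $\Gamma(x)=\int_x^1(q-Eq)$ is concave and vanishes at 0 and 1. Its maximum is $E|q-Eq|/2$. Therefore $\Gamma(x)\ge\min(x,1-x)E|q-Eq|/2$. With $D$ the distribution function of $W$, the claim follows from
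$$\operatorname{Cov}(q,W)=\int\Gamma\{D(w)\}\,dw,\qquad E|W-w_0|=\int\min\{D(w),1-D(w)\}\,dw.\qquad∎$$

**Proof of Proposition 4.3.** Normalize $\|\beta\|=1$ and put $\vartheta=E\{\psi(Y)Z\}$. Hölder's inequality gives $E|W|\ge M^{-1/2}$, and $E|W|\le2E|W-w_0|$ because $EW=0$. Since $E\{\psi(Y)\mid Z\}=q(W)$, Lemma D.1 yields
$$\|\vartheta\|\ge\operatorname{Cov}\{q(W),W\}\ge\tau/(16\sqrt M).$$
Under independence, $\vartheta=0$. The U-statistic with kernel $\psi(Y)\psi(Y')Z^TZ'$ has mean $\|\vartheta\|^2$ and variance at most $4\|\vartheta\|^2/n+2d/\{n(n-1)\}$. Reject when it exceeds a large constant times $\sqrt d/n$, and apply Chebyshev's inequality. ∎

**Proof of Theorem 5.1.** Condition on the covariates and the stored weights, which are computed without the responses. Put
$$q_i=E(y_i\mid Z_1,\dots,Z_n)=n^{-1}\sum_j\kappa(W_i,W_j).$$
This is a nondecreasing function of $W_i$, and it is zero under independence.

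*Noise.* Let $\Pi$ be one of the projections. Changing $Y_l$ changes $(\Pi y)_i$ by at most $2|\Pi_{il}|+2n^{-1}\sum_j|\Pi_{ij}|$. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, the squares of these bounds sum over $l$ to at most $16\Pi_{ii}$. The bounded differences inequality shows that, with probability at least $1-2n^2e^{-z_n^2/8}=1-1/n$,
$$|\{\Pi(y-q)\}_i|\le z_n\Pi_{ii}^{1/2}\quad\text{for all stored projections and all }i.\tag{9}$$
This proves the level.

*Signal.* We claim that every probability vector $\nu$ satisfies
$$\sum_i\nu_i|q_i|\le5\|\Pi_\nu q\|_\infty.\tag{10}$$
Write $\Delta=\|\Pi_\nu q\|_\infty$, and let $E_\nu$ denote the $\nu$-weighted average. For any affine function $h$ of $Z$, the vector $(\nu_ih(Z_i))_i$ lies in the range of $\Pi_\nu$. Hence $|E_\nu(qh)|\le\Delta E_\nu|h|$. This duality step is familiar from $\ell_1$ row sampling [22].

Taking $h=1$ gives $|E_\nu q|\le\Delta$. Taking $h=W-w_0$, with $w_0$ a $\nu$-median, then gives $\operatorname{Cov}_\nu(q,W)\le2\Delta E_\nu|W-w_0|$. By Lemma D.1(ii), $E_\nu|q-E_\nu q|\le4\Delta$. This also holds if $W$ is constant on the support of $\nu$, since $q$ is then constant there. Thus (10) follows.

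*Summing over passes.* Let $\nu^{(k)}$, $\alpha_k$ and $S_k$ belong to pass $k$, and let $h_k=\sum_iw_i$ at its start. Then $h_1=n$, $h_{k+1}=h_k-\alpha_k$ and $|S_k|\ge h_k$. Moreover, $\sum_k\alpha_k\nu_i^{(k)}=1$ for every $i$.

Suppose (9) holds and the test does not reject. By (5),
$$\|\Pi_{\nu^{(k)}}q\|_\infty\le2z_n\sqrt{2(d+1)/h_k}.$$
Using (10) and $\alpha_k/\sqrt{h_k}\le2(\sqrt{h_k}-\sqrt{h_{k+1}})$, we obtain
$$\sum_i|q_i|=\sum_k\alpha_k\sum_i\nu_i^{(k)}|q_i|\le20z_n\sqrt{2(d+1)n}.$$
Lemma D.1(i), applied to the empirical law of $W_1,\dots,W_n$, gives
$$\tilde\tau:=n^{-2}\sum_{i,j}|\kappa(W_i,W_j)|\le80z_n\sqrt{2(d+1)/n}.$$

On the other hand, $\tilde\tau$ has mean $(1-1/n)\tau$, and changing one observation changes it by at most $2/n$. So $\tilde\tau\ge\tau/2-\sqrt{2\log n/n}$ with probability at least $1-1/n$. The two bounds are incompatible when $\tau\ge C\sqrt{d\log n/n}$ and $C$ is large. The test therefore rejects with probability at least $1-2/n$. ∎
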